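# A Counting Proof of PAC Learning from Noisy Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Chinthalapati's sample size bound for Probably Approximately Correct (PAC) learning when the instances follow a finite Markov chain and the labels are subject to classification noise. The proof counts the noise patterns that favour a wrong hypothesis and then averages along the chain. It uses no concentration inequality, no comparison with independent data and no earlier learning theorem. It also improves the dependence on the accuracy from $1/\epsilon^2$ to $1/\epsilon$, and shows that the learner need not discard any data. The companion bounds for VC classes and real-valued functions are treated as well.

*Keywords:* PAC Learning, Classification Noise, Markov Chain, Bhattacharyya Bound, VC dimension.

## 1. Introduction

In Valiant's PAC model [13], a learner sees instances labelled by an unknown target $t$ and must, with high probability, return a hypothesis that seldom differs from $t$. For a finite class $H$ and independent, correctly labelled examples, the analysis takes one line. A hypothesis with error above $\epsilon$ survives $l$ examples with probability at most $(1-\epsilon)^l$, and one sums over $H$ [3]. Angluin and Laird [2] allowed the labels to be flipped at random, while Aldous and Vazirani [1] and Gamarnik [8] allowed the instances to follow a Markov chain. The main theorem of Chinthalapati [5, Theorem 3.1] allows both at once.

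The proof in [5], which is the only earlier one we know of, has two layers. First, following [8], it replaces the transitions of a thinned chain by independent draws, one at a time, and adds up the errors. Then it invokes the theorem of Angluin and Laird. That theorem is proved by computing the noisy error of each hypothesis, placing a threshold between the target and the bad hypotheses, and applying Hoeffding's inequality on both sides; see [6] for a recent account. A coupling would shorten the first layer, and Azuma's inequality would merge the two, but either route still rests on a concentration theorem.

We remove both layers and return to the one-line argument, with $1-\epsilon$ replaced by roughly $1-(1-2\eta)^2\epsilon/2$, where $\eta$ is the noise rate. **The complete proof consists of Lemma 2.1 and the paragraph proving Theorem 3.1.** It cites no other result. Theorem 2.1 and Section 4 deal with the other two theorems of [5] and are not needed for it.

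The ingredients are classical. Comparing a hypothesis with the target only where the two differ is the idea behind Laird's $1/\epsilon$ bound for independent examples [9]. Our count of noise patterns is the Bhattacharyya bound for the binary symmetric channel [15]. One-sided estimates have been used in place of a reduction to independent data, in regression, by Simchowitz et al. [12] and by Ziemann and Tu [16]. Our contribution is to combine these ideas into a direct proof of the theorem.

## 2. Learning Boolean functions under classification noise

Let $H$ be a set of functions from $X$ to $\{0,1\}$ containing the target $t$, and let $\epsilon,\delta\in(0,1)$. A *noisy sample* $z$ is a finite sequence of examples $(x_i,y_i)$. The instances $x_i$ may have any joint distribution. The label $y_i$ is $t(x_i)$, flipped with probability $\eta\le\eta_b<\frac12$, and the flips are independent of each other and of the instances. Put

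$$\gamma=1-2\eta .$$

We write $er_z(h)$ for the fraction of examples with $h(x_i)\ne y_i$. For a distribution $P$ on $X$, we write $er_P(h)=P(D_h)$, where

$$D_h=\{x\in X: h(x)\neq t(x)\}.$$

Since $t\in H$, every minimiser $h$ of $er_z$ satisfies $er_z(h)\le er_z(t)$. The following lemma bounds the probability of this event.

**Lemma 2.1.** *Fix $h\in H$. Let $u_1,\dots,u_l$ be the instances at $l$ fixed, distinct positions of a noisy sample $z$, and suppose that $Pr(u_j\in D_h\mid u_1,\dots,u_{j-1})\ge p$ for every $j$. Then*

$$Pr\big(er_z(h)\le er_z(t)\big)\le e^{-\gamma^2pl/2}.$$

**Proof:** Condition on all the instances, and let $k$ be the number of positions whose instance lies in $D_h$. Then $er_z(h)\le er_z(t)$ exactly when at least half of these $k$ labels are flipped. There are at most $2^k$ such patterns of flips. Each has probability at most $(\eta(1-\eta))^{k/2}$, because $\eta\le1-\eta$. The conditional probability is therefore at most

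$$\big(4\eta(1-\eta)\big)^{k/2}=(1-\gamma^2)^{k/2}\le\Big(1-\frac{\gamma^2}{2}\Big)^{k}\le\prod_{j=1}^{l}\Big(1-\frac{\gamma^2}{2}\,1\{u_j\in D_h\}\Big).$$

The factors are positive, and given $u_1,\dots,u_{j-1}$ the $j$th has mean at most $1-\gamma^2p/2\le e^{-\gamma^2p/2}$. Averaging over $u_l$, then $u_{l-1}$, and so on gives the result. ∎

As a first application we obtain the VC dimension bound [5, Theorem 2.2]. In [5], and more recently in [7], this is deduced from the uniform convergence theorem of Vapnik and Chervonenkis [14]. We instead insert Lemma 2.1 into the double-sample argument for noise-free learning [4, 14], under the usual measurability assumptions [4].

Recall that the VC dimension $d$ of $H$ is the largest size of a set on which $H$ realises every Boolean function. By Sauer's lemma [11], $H$ has at most $\sum_{i\le d}\binom Ni$ restrictions to any $N$ points.

**Theorem 2.1.** *Let $H$ have VC dimension $d<\infty$, and put $r=(1-2\eta)^2\epsilon$. Let $z$ be a noisy sample of $m$ instances drawn independently from $P$, where*

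$$m\ge\frac{16}{r}\Big(d\ln\frac{32}{r}+\ln\frac2\delta\Big).$$

*With probability at least $1-\delta$, every minimiser $h\in H$ of $er_z$ has $er_P(h)\le\epsilon$.*

**Proof:** Let $A$ be the event that the conclusion fails. Draw further independent instances $x'_1,\dots,x'_m$ from $P$. Let $B$ be the event that some $h\in H$ has $er_z(h)\le er_z(t)$ and has $x_i'\in D_h$ for at least $\epsilon m/2$ indices $i$. For a fixed $h$ with $P(D_h)>\epsilon$, Chebyshev's inequality shows that the last requirement fails with probability at most $4/(\epsilon m)<\frac12$. Conditioning on $z$ gives $Pr(A)\le2Pr(B)$.

We may generate the instances by drawing $m$ independent pairs from $P\times P$ and letting a fair coin decide which member of the $i$th pair is $x_i$ and which is $x_i'$. Condition on the pairs. Whether $h$ witnesses $B$ depends on $h$ only through its restriction to these $2m$ points, and it can do so only if at least $\epsilon m/2$ pairs meet $D_h$. In each such pair, independently, $x_i\in D_h$ with probability at least $\frac12$. By Lemma 2.1, each restriction witnesses $B$ with probability at most $e^{-rm/8}$.

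With $\theta=r/32<1$, the number of restrictions is at most

$$\sum_{i\le d}\binom{2m}{i}\le\theta^{-d}(1+\theta)^{2m}\le\Big(\frac{32}{r}\Big)^de^{rm/16}.$$

Hence $Pr(A)\le2(32/r)^de^{-rm/16}\le\delta$. ∎

The sample size in [5, Theorem 2.2] is $\frac{64}{r\epsilon}\big(d\ln\frac{128}{r\epsilon}+\ln\frac8\delta\big)$. This is larger term by term, so that theorem follows. Bounds linear in $1/\epsilon$, up to a logarithm, are already known in this setting; see [10].

## 3. PAC learning from noisy examples along a Markov chain

Let $X$ be finite, so that $H$ is finite too. Let $x_0,x_1,\dots$ be an irreducible, aperiodic Markov chain on $X$ with arbitrary initial distribution $\pi_0$ and stationary distribution $\pi$. As in [5], let $\beta,\psi>0$ be constants such that

$$|Pr(x_i=x'\mid x_0=x)-\pi(x')|\le\beta e^{-\psi i}\qquad\text{for all }x,x'\in X,\ i\ge1. \tag{1}$$

For positive integers $n$ and $l$, put $T=nl$ and

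$$\tau=|X|\beta e^{-\psi n}.$$

Let $\underline z$ be the noisy sample observed at times $0,1,\dots,T$, and let $\underline z'$ be its sub-sample at times $0,n,\dots,nl$. The failure event is

$$A_{H,\epsilon}=\{\text{some }h\in H\text{ minimises }er_{\underline z'}\text{ and has }er_\pi(h)>\epsilon\}.$$

We keep the assumption $t\in H$, which [5] inherits from the theorem of Angluin and Laird. Here is the main theorem, with its original constants.

**Theorem 3.1 (Chinthalapati).** *If*

$$l\ge\frac{2}{\epsilon^2(1-2\eta_b)^2}\ln\Big(\frac{4|H|}{\delta}\Big)\qquad\text{and}\qquad n\ge\frac1\psi\Big(\ln l+\ln\frac{2|X|\beta}{\delta}\Big),$$

*then $Pr_{\pi_0}(A_{H,\epsilon})<\delta$.*

**Proof:** Fix $h$ with $\pi(D_h)>\epsilon$. By the Markov property and (1), summed over $x'\in D_h$, the event $x_{nj}\in D_h$ has conditional probability at least $\epsilon-\tau$, whatever the states up to time $n(j-1)$. Apply Lemma 2.1 with $u_j=x_{nj}$ for $j=1,\dots,l$, and sum over all such $h$:

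$$Pr_{\pi_0}(A_{H,\epsilon})\le|H|\,e^{-\gamma^2(\epsilon-\tau)l/2}. \tag{2}$$

The condition on $l$ gives $\gamma^2\epsilon l/2\ge\ln(4|H|/\delta)$, and the condition on $n$ says that $\tau l\le\delta/2$. So the right-hand side is at most $\frac{\delta}{4}e^{\delta/4}<\delta$. ∎

Inequality (2) holds for all $n$ and $l$. Moreover, Lemma 2.1 permits the sample to contain any other examples besides the $l$ chosen ones. It therefore makes no difference whether time $0$ is counted, and the same proof yields more.

**Corollary 3.1.** *Suppose that*

$$l\ge\frac{4}{\epsilon(1-2\eta_b)^2}\ln\frac{|H|}{\delta}\qquad\text{and}\qquad n\ge\frac1\psi\ln\frac{2|X|\beta}{\epsilon}.$$

*Then $Pr_{\pi_0}(A_{H,\epsilon})\le\delta$. This statement and Theorem 3.1 both remain true if the learner minimises the error $er_{\underline z}$ on the whole sample.*

**Proof:** Here $\tau\le\epsilon/2$, so the bound (2) is at most $|H|e^{-\gamma^2\epsilon l/4}\le\delta$. The derivation of (2) applies unchanged with $\underline z$ in place of $\underline z'$. ∎

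Thus the learner can simply minimise disagreements on all the data, without knowing $\beta$ or $\psi$. These constants are needed only to say how much data is enough.

## 4. Real-valued functions

Averaging along the chain also handles the real-valued case, without covering numbers. Keep the chain of Section 3, and let $H$ be a finite set of functions from $X$ to $[0,1]$. Given the states, the labels $y_i\in[0,1]$ are independent, with a distribution depending only on the state $x_i$. This includes labelling by a target function, which need not belong to $H$. Define $er_\pi(f)=E(f(x)-y)^2$, where $x$ has distribution $\pi$, and

$$er_{\underline z'}(f)=\frac1l\sum_{j=1}^l\big(f(x_{nj})-y_{nj}\big)^2 .$$

**Theorem 4.1.** *If*

$$l\ge\frac2{\epsilon^2}\ln\frac{2|H|}{\delta}\qquad\text{and}\qquad n\ge\frac1\psi\Big(\ln l+\ln\frac{2|X|\beta}{\delta}\Big),$$

*then with probability at least $1-\delta$, every $f\in H$ satisfies $er_\pi(f)\le er_{\underline z'}(f)+\epsilon$.*

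**Proof:** We use the standard exponential moment method. Fix $f$, and write $\mu=er_\pi(f)$ and $L_j=(f(x_{nj})-y_{nj})^2\in[0,1]$. By (1), the mean of $L_j$ given the examples up to time $n(j-1)$ is at least $\mu-\tau$. Since $e^{-\epsilon L_j}\le1-\epsilon L_j+\epsilon^2/2$, the conditional mean of $e^{-\epsilon L_j}$ is at most $e^{-\epsilon(\mu-\tau)+\epsilon^2/2}$. Markov's inequality and successive averaging give

$$Pr\big(er_{\underline z'}(f)<\mu-\epsilon\big)\le e^{\epsilon l(\mu-\epsilon)}\,E\prod_{j=1}^le^{-\epsilon L_j}\le e^{-\epsilon^2l/2+\epsilon\tau l}\le\frac{\delta\, e^{1/2}}{2|H|}<\frac{\delta}{|H|}.$$

Summing over $f\in H$ completes the proof. ∎

Theorem 4.2 of [5] is stated for $l\ge\frac{32}{\epsilon^2}\ln\frac{|H|}\delta$, but its proof assumes $l>\frac{32}{\epsilon^2}\ln\frac{8|H|}\delta$. Theorem 4.1 always implies the second version. It implies the first whenever $|H|\ge2$ or $\delta\le\frac12$.

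Some such restriction on the first version is necessary. Take $X=\{0,1\}$, with transition probability $1$ from state $1$ to state $0$ and $\frac19$ from $0$ to $1$. Then $\pi(1)=\frac1{10}$, and (1) holds with $\beta=1$ and $\psi=\ln9$. Let $x_0=1$, let all labels be $0$, and let $H$ consist of $f(x)=x$ alone. For $\epsilon=\frac1{20}$ and $\delta=e^{-\epsilon^2/32}$, the stated conditions allow $l=n=1$. Yet $er_{\underline z'}(f)=0$ with certainty, while $er_\pi(f)=\frac1{10}>\epsilon$.

## 5. Conclusions

Each visit to the set where a hypothesis is wrong multiplies our bound on its chance of matching the target by $1-(1-2\eta)^2/2$. Learning succeeds as long as such visits keep occurring with a fair conditional probability, and a mixing Markov chain guarantees this. The main theorem of [5] thus follows from a count, a product and a union bound, with a better dependence on $\epsilon$ and for a learner that may use the entire trajectory.
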